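# Total variation universality of moderately dilute Wigner matrices with regular symmetric weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $n\times n$ matrices $H_{n,p}$ whose independent entries vanish with probability $1-p/n$. Suppose that the nonzero entries have a symmetric law with all moments and a positive, locally comparable density, for instance the Gaussian one. For $p\ge n^\alpha$ with $\alpha>1/3$, we prove that the joint law of all $n$ eigenvalues is within $n^{-c}$, in total variation, of the law of $\psi(\mu_1),\dots,\psi(\mu_n)$. Here the $\mu_j$ are the eigenvalues of a normalized GOE matrix, and $\psi$ is an independent random polynomial of bounded degree, close to the identity. If the density has a singularity $|x|^{\vartheta-1}$ at the origin, the range extends to $\alpha>\vartheta/(2+\vartheta)$. For every $\alpha>0$ and every symmetric law with all moments, the same conclusion holds after a GOE component of variance $n^{-\delta}$ is added, with $\delta>0$ small.

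## 1 Introduction

Wigner [24] showed that the eigenvalues of a large symmetric matrix with independent entries follow the semicircle law
$$\rho(dx)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx,\qquad w(z)=\int\frac{\rho(dx)}{x-z},\qquad 1+zw+w^2=0. \tag{1.1}$$
For the Gaussian Orthogonal Ensemble (GOE), the joint law of the eigenvalues is that of a Coulomb gas. It is an old expectation, discussed by Dyson [5], that other ensembles are described by the same gas once the mean density is adjusted. For dilute matrices, which have about $p\ll n$ nonzero entries in a row, the universality of the two-point function was predicted by Mirlin and Fyodorov [19].

Ayadi and Khorunzhiy [1], extending [16], studied this question through $g(z)=n^{-1}\operatorname{Tr}(H_{n,p}-z)^{-1}$. For $p$ of order $n^\alpha$, $\alpha>3/5$, and $|\operatorname{Im}z_l|\ge3$, they obtained
$$\operatorname{Cov}(g(z_1),g(z_2))=\frac{2}{n^2}S(z_1,z_2)+\Big(\frac{2V_4}{np}-\frac6{n^2}\Big)T(z_1,z_2)+o(n^{-2}). \tag{1.2}$$
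Here $S$ is the GOE term, $V_4$ is the fourth moment of the weights, and $T=(ww')(z_1)\,(ww')(z_2)$. A formal continuation to the local scale led them to conclude that moderate dilution preserves the universality class.

Much of this picture is now rigorous. Bulk universality was proved in [7, 13] for polynomially growing $p$, and in [12] for Erdős–Rényi graphs of degree at least $(\log n)^{2+\kappa}$. At a randomly chosen energy it holds for any diverging degree [4]. The edge statistics are those of the GOE up to a random shift [14, 15, 17, 18], and mesoscopic fluctuations are described in [11]. These theorems concern particular statistics, such as boundedly many eigenvalues or a linear statistic. For dense matrices with smooth entries, the extreme gaps are also universal [3].

Formula (1.2) suggests a stronger statement. The term $T$ is the covariance produced by a small random dilation of the spectrum. One may therefore ask whether dilution does anything at all to the spectrum beyond a random change of the energy variable with finitely many parameters.

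We prove that it does not, for symmetric weights with a regular density and $p\ge n^\alpha$, $\alpha>1/3$. There is a coupling under which, with probability $1-O(n^{-c})$,
$$\lambda_j(H_{n,p})=\psi(\mu_j)\qquad\text{for all }j=1,\dots,n. \tag{1.3}$$
The equality is exact, so it controls every measurable statistic of the spectrum at once. To our knowledge, no result of this kind was known for $p\ll n$.

The closest results in form are the approximate transport maps for $\beta$-ensembles [2, 21], which start from an explicit eigenvalue density. No such density is available here. Moreover, the law of $H_{n,p}$ is singular with respect to that of any matrix with a GOE component, apart from a negligible event. This rules out the reverse heat flow of [8]. We show that the *spectrum* nevertheless contains a hidden GOE component, which is carried by the small nonzero entries.

Section 2 contains the statements and the tools. Section 3 treats matrices with a small GOE component, and Section 4 extracts such a component from $H_{n,p}$. Two auxiliary lemmas are proved in Section 5. Section 6 returns to the local scale.

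## 2 Main results and the scheme of the proofs

### 2.1 The dilute Wigner ensemble

We equip the real symmetric matrices with the scalar product $\operatorname{Tr}AB$. For $e=\{a,b\}$, put $E_e=\mathbf e_a\mathbf e_b^T+\mathbf e_b\mathbf e_a^T$ if $a\ne b$, and $E_e=\sqrt2\,\mathbf e_a\mathbf e_a^T$ if $a=b$. The dilute Wigner matrix is
$$H_{n,p}=p^{-1/2}\sum_e a_ed_eE_e. \tag{2.1}$$
All variables here are independent. The $d_e$ are Bernoulli with mean $p/n$. The $a_e$ have a fixed symmetric law with variance one and all moments finite.

A GOE matrix is $W=n^{-1/2}\sum_e\xi_eE_e$, with standard Gaussian $\xi_e$. We set $\hat W=W\sqrt{n/\operatorname{Tr}W^2}$, and write $\lambda(M)$ for the ordered spectrum of $M$.

**Definition.** A sequence of random matrices $M$ has a *polynomial GOE spectrum* if there are constants $K,c>0$ with the following property. For large $n$ there is a random odd polynomial $\psi$ of degree at most $K$, independent of $\hat W$, such that the coefficients of $\psi(x)-x$ are bounded by $n^{-c}$ and
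$$d_{TV}\big(\lambda(M),\lambda(\psi(\hat W))\big)\le n^{-c}.$$

Let $\mathcal V_\beta$ be the class of matrices $V=\sum_e h_eE_e$ with independent symmetric $h_e$ such that
$$\mathbf Eh_e^2=1/n,\qquad \mathbf E|h_e|^k\le C_kn^{-1}q^{2-k}\quad(k\ge3),\qquad q=n^\beta. \tag{2.2}$$
If $p\ge n^\alpha$, then $H_{n,p}\in\mathcal V_{\alpha/2}$. The class grows as $\beta$ decreases, so we assume $0<\beta\le1/10$.

**Theorem 2.1.** *For each $\beta$ there is $\delta_0>0$ such that the following holds. Let $V\in\mathcal V_\beta$ have identically distributed $h_e$, let $W$ be an independent GOE matrix, and let $t\asymp n^{-\delta}$ with $0<\delta\le\delta_0$. Then $(V+\sqrt t\,W)/\sqrt{1+t}$ has a polynomial GOE spectrum.*

Our main result needs no added noise. We assume that $a_e$ has a density $|x|^{\vartheta-1}\varphi(x)$, where $0<\vartheta\le1$, $\varphi>0$, and for some constant $C$
$$\varphi(y)\le C\varphi(x)\quad\text{whenever }|x-y|\le(1+|x|)^{-C}. \tag{2.3}$$
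No differentiability is required. The Gaussian and Laplace laws satisfy (2.3) with $\vartheta=1$.

**Theorem 2.2.** *Let the weights be symmetric, with variance one and all moments finite, and let (2.3) hold. If $n^\alpha\le p\le n$ with $\alpha>\vartheta/(2+\vartheta)$, then $H_{n,p}$ has a polynomial GOE spectrum. In particular, this is true whenever $\alpha>1/3$.*

Some continuity of the weights is necessary: if they take finitely many values, the total variation distance equals one.

### 2.2 Known estimates and Gaussian smoothing

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $A\prec B$ if $|A|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$. Let $\gamma_j$ be the $j/n$-quantile of $\rho$.

For $V\in\mathcal V_\beta$ and $G=(V-z)^{-1}$, the local semicircle law gives
$$\max_{a,b}|G_{ab}-\delta_{ab}w(z)|\prec q^{-1}+(n|\operatorname{Im}z|)^{-1/2}, \tag{2.4}$$
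simultaneously for $|\operatorname{Re}z|\le4$ and $1/n\le|\operatorname{Im}z|\le3$. There is also $c_0=c_0(\beta)\in(0,\beta/2)$ such that
$$\max_j|\lambda_j(V)-\gamma_j|\le n^{-c_0}\quad\text{w.o.p.} \tag{2.5}$$
These bounds follow from [6, Theorems 2.8 and 2.12, Lemma 4.4], after truncating the entries at $n^\epsilon/q$. The value of the diagonal variance is immaterial; see [11, Theorem 2.6 and Remark 2.7].

For $M=W$ or $M=\hat W$, rigidity [9] gives
$$\max_j|\lambda_j(M)-\gamma_j|\prec n^{-2/3},\qquad \operatorname{Tr}f(M)-n\!\int\! f\,d\rho\prec \operatorname{Lip}_{[-3,3]}f, \tag{2.6}$$
simultaneously for all $f$.

A *test function* is a smooth orthogonally invariant function $F$ of a matrix, with bounded derivatives and $|F|\le1$. Test functions determine the total variation distance between laws of spectra. All our bounds are uniform in $F$.

Put $P_tF(V)=\mathbf EF(V+\sqrt t\,W)$, so that $\partial_tP_tF=n^{-1}\Delta P_tF$. Bessel's inequality for the Hermite expansion of $F(V+\sqrt t\,W)$ gives
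$$\|D^kP_tF\|_{HS}^2\le k!\,(n/2t)^k. \tag{2.7}$$

### 2.3 The scheme of the proofs

By (2.7) and invariance, $P_tF$ essentially depends on only $n^{O(\delta)}$ traces. Given the moduli $|V|=(|h_e|)_e$, these traces fluctuate as for the matrix $\psi_0(\hat W)$, where $\psi_0$ is a polynomial determined by $|V|$. Adding $\sqrt t\,W$ to $\psi_0(\hat W)$ then changes only the polynomial. This proves Theorem 2.1. The use of a self-consistent equation with random polynomial coefficients comes from [14, 15, 17]; we derive the version we need, together with the law of its error term.

For Theorem 2.2, we split off from $H_{n,p}$ independent sparse layers of increasing amplitude. The lowest layer makes the law of the spectrum smooth in each single entry. This permits a Lindeberg replacement, as in [22], of the next layer by one with a GOE part. The GOE part gives better smoothness, and the step is repeated.

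## 3 Proof of Theorem 2.1

Here and in Sections 5.1 and 5.2, $A\lesssim B$ means $|A|\le n^{C\delta}B$ for large $n$ (w.o.p. if $A$ is random), where $C$ depends only on $\beta$. We take $\delta_0$ so small that all these factors are less than $n^{c_0/10}$.

Put $\ell=t^4$ and $L=\lceil\ell^{-2}\rceil$. Let $T_j$ and $U_j$ be the Chebyshev polynomials. For $1\le j\le L$, let $f_j$ be $2T_j(x/2)$ times a cutoff that equals one for $|x|\le2+L^{-2}$ and zero for $|x|\ge2+2L^{-2}$. By Markov's inequality, $\|f_j^{(r)}\|_\infty\le C_rL^{2r}$. The functions $f_j'/j$ are orthonormal in $L^2(\rho)$. Set $X(M)=(\operatorname{Tr}f_j(M))_{j\le L}$.

### 3.1 Reduction to traces

**Lemma 3.1.** *For every test function $F$ there is $\Psi:\mathbb R^L\to[-1,1]$ with $\operatorname{Lip}\Psi\lesssim1$ such that $|P_tF(M)-\Psi(X(M))|\le1/n$ whenever $\max_j|\lambda_j(M)-\gamma_j|\le n^{-c_0}$.*

*Proof.* Let $\Phi(v)=P_tF(\operatorname{diag}v)$ and $\Omega=\{v:\max_i|v_i-\gamma_i|\le n^{-c_0/2}\}$. On $\Omega$, the Gram matrix of the vectors $\nabla X_j/(j\sqrt n)$ is $I+o(1)$. We claim that on $\Omega$
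$$\Big|\nabla\Phi-\sum_jc_j\nabla X_j\Big|\le n^{-3}\quad\text{for some }c=c(v)\text{ with }|c|\lesssim1. \tag{3.1}$$
By continuity we may assume that the $v_i$ are distinct. Write $\phi(v_i)=\partial_i\Phi(v)$.

Take $k\ge2$ and distinct indices $i_0,\dots,i_k$. Add to $\operatorname{diag}v$ the matrix $\sum_{r=0}^k y_rE_{\{i_r,i_{r+1}\}}$, where $i_{k+1}=i_0$. Modulo terms divisible by some $y_r^2$, the characteristic polynomial becomes
$$\prod_i(x-v_i)\Big(1-\frac{2y_0\cdots y_k}{\prod_r(x-v_{i_r})}\Big).$$
Modulo the same terms, $v_{i_r}$ therefore moves by $2y_0\cdots y_k/\prod_{r'\ne r}(v_{i_r}-v_{i_{r'}})$, and the other eigenvalues do not move. Hence $\partial_{y_0}\cdots\partial_{y_k}P_tF$ at $y=0$ is twice the divided difference $\phi[v_{i_0},\dots,v_{i_k}]$. By (2.7),
$$\sum_{i_0,\dots,i_k\ \text{distinct}}|\phi[v_{i_0},\dots,v_{i_k}]|^2\le C_k(n/t)^{k+1}. \tag{3.2}$$

An interval $I$ of length $4\ell$ centred in $[-2,2]$ contains at least $cn\ell^{3/2}$ of the $v_i$. Average (3.2) over the choice of $k$ interpolation nodes in $I$. Newton's remainder formula then gives a polynomial $P_I$ of degree less than $k$ with
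$$\sum_{v_i\in I}|\phi(v_i)-P_I(v_i)|^2\le C_k\ell^{2k}(n/t)^{k+1}(n\ell^{3/2})^{-k}=C_knt^{k-1}.$$
For large $k$ this is at most $n^{-10}$.

We have $|\phi(v_i)|\le n$, and $I$ contains $k$ of the $v_i$ at mutual distances at least $c_k\ell$. Thus $|P_I|\le C_kn$ on $I$. Glue the $P_I$ by a partition of unity on the scale $\ell$. The resulting function has $r$-th derivative $O(n\ell^{-r})$ for every $r$. By Jackson's theorem, it is within $n^{-5}$ on $[-3,3]$ of a polynomial of degree less than $L$. This proves (3.1); the bound on $c$ follows from $|\nabla\Phi|\le\sqrt{n/t}$.

Now let $v$ and $v'$ be within $n^{-c_0}$ of $\gamma$ in each coordinate, and consider
$$v_i(u)=(1-u)v_i+uv_i'+\sum_jb_j(u)f_j'(\gamma_i),\qquad 0\le u\le1.$$
On $\Omega$, the derivative of $X/n$ in $b$ is $\operatorname{diag}(j^2)+o(1)$. By the contraction principle, there is a unique small $b(u)$ such that $X(v(u))=(1-u)X(v)+uX(v')$. It vanishes at $u=0$ and $u=1$, and $|b|+|\dot b|\lesssim n^{-c_0}$. So the path stays in $\Omega$ and has length at most $\sqrt n$. Integrating (3.1) along it gives
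$$|\Phi(v)-\Phi(v')|\le A|X(v)-X(v')|+n^{-2},\qquad A\lesssim1.$$
Take $\Psi(x)=\inf_v\{\Phi(v)+A|x-X(v)|\}$, with the infimum over all such $v$, and truncate it to $[-1,1]$. ∎

### 3.2 The polynomial map

For a polynomial $\psi$ close to the identity, put $\psi[x,y]=\frac{\psi(x)-\psi(y)}{x-y}$ and
$$w_\psi(z)=\int\frac{\rho(dx)}{\psi(x)-z},\qquad \mathcal H[\psi](x)=\frac1{\psi'(x)}\Big(\frac x2+\int\partial_x\log\psi[x,y]\,\rho(dy)\Big).$$
Let $\mathcal D=\{|\operatorname{Re}z|\le3,\ L^{-3}\le|\operatorname{Im}z|\le1\}$. Call an even real polynomial $R$ *admissible* if $R(0)=0$, its degree is bounded in terms of $\beta$, and its coefficients are $\lesssim1/q$.

**Lemma 3.2.** *For admissible $R$ there are odd polynomials $\psi_s$, $0\le s\le t$, of bounded degree and depending polynomially on $s$ and $R$, with the following properties. Coefficientwise, $\psi_0-x\lesssim1/q$ and $\psi_s-x=O(t)$. Moreover,*
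$$1+zw_{\psi_0}+w_{\psi_0}^2+R(w_{\psi_0})=O(n^{-2})\quad\text{on }\mathcal D, \tag{3.3}$$
$$\partial_s\psi_s=\mathcal H[\psi_s]+O(n^{-2})\quad\text{on }[-4,4]. \tag{3.4}$$

*Proof.* For $|x|<2$, the boundary values of $w_\psi$ at $\psi(x)$ are
$$w_\pm=-\mathcal H[\psi](x)\pm i\sqrt{4-x^2}/(2\psi'(x)).$$
For an even polynomial $Q$ with $Q(0)=0$, consider the equation
$$\partial_u\psi=-\frac{Q(w_+)-Q(w_-)}{w_+-w_-},\qquad0\le u\le1. \tag{3.5}$$
Its right-hand side is a polynomial in $\mathcal H[\psi]$ and $(4-x^2)/\psi'^2$. Each term of its Taylor expansion in $\psi-x$ maps odd polynomials to odd polynomials.

Suppose that $Q$ and the initial value of $\psi-x$ have coefficients $O(\epsilon)$. Truncate the Taylor expansion at order $D$ and perform $D$ Picard iterations. The degrees stay bounded and each iteration gains a factor $O(\epsilon)$. We obtain a polynomial that solves (3.5) up to $O(\epsilon^D)$ on $[-4,4]$.

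First take $Q'(\omega)=R(\omega)/\omega$, start from the identity, and call the value at $u=1$ $\psi_0$. Represent $Q(w_\psi(z))$ as the Cauchy integral of its jump across the real axis. Then (3.5) gives
$$\partial_uw_\psi=\partial_zQ(w_\psi)+O(n^{-3})\qquad\text{for }|\operatorname{Im}z|\ge L^{-3}/2.$$
Thus $w_\psi$ is constant up to $O(n^{-3})$ along the curves $\dot z=-Q'(w_\psi(z))$, whose length is $\lesssim1/q$. At the initial point of such a curve (1.1) holds, and (3.3) follows.

Next take $Q(\omega)=t\omega^2/2$, start from $\psi_0$, and put $s=tu$. This gives (3.4). ∎

### 3.3 Fluctuations of the traces

Let $\mathcal X=(\mathcal X_j)_{j\le L}$ have independent coordinates and be independent of $V$. We take $\mathcal X_2=0$. For $j\ne2$, $\mathcal X_j$ is Gaussian with variance $2j$ and mean $\mathbf 1_{\{j\text{ even}\}}$.

**Lemma 3.3.** *There is an admissible $R$, depending only on $|V|$, with the following property. Let $\psi_0$ be given by Lemma 3.2, let $\hat W$ be independent of $V$, and put*
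$$Y_j(M)=\operatorname{Tr}f_j(M)-n\int f_j\circ\psi_0\,d\rho.$$
*Then, both for $M=V$ and for $M=\psi_0(\hat W)$,*
$$\mathbf E\Psi(Y(M))-\mathbf E\Psi(\mathcal X)\lesssim q^{-1/3}$$
*whenever $|\Psi|\le1$ and $\operatorname{Lip}\Psi\lesssim1$. The function $\Psi$ may depend on $|V|$.*

The proof is given in Section 5. Lemmas 3.1 and 3.3, with (2.5) and (2.6), yield
$$\mathbf EP_tF(V)-\mathbf EP_tF(\psi_0(\hat W))\lesssim q^{-1/3}. \tag{3.6}$$

### 3.4 Adding the Gaussian component

We condition on $|V|$ and put $S_s=\hat W+\sqrt s\,W$, with an independent GOE matrix $W$. The law of $S_s$ is invariant under all rotations of the Euclidean space of symmetric matrices. For $s>0$ its density $\varrho_s$ solves the heat equation, so it is transported by the radial field
$$-\frac1n\nabla\log\varrho_s(S)=\frac{\mathbf E[W\mid S_s=S]}{2\sqrt s}=\frac12\Big(\frac1{1+s}+\theta_s\Big)S.$$
This defines the scalar $\theta_s$. In every $L^r$ we have $\operatorname{Tr}WS_s=n\sqrt s+O(1)$ and $\operatorname{Tr}S_s^2=n(1+s)+O(1)$. Taking the scalar product with $S$ gives
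$$\mathbf E|\theta_s|\,\|S_s\|_{HS}\le C(ns)^{-1/2}. \tag{3.7}$$

Put $\chi_s(x)=\psi_s(x/\sqrt{1+s})$ on $[-3,3]$, and use a fixed cutoff to make $\chi_s(x)=x$ outside $[-4,4]$. Then $\chi_s-x=O(t)$ in $C^4$. The map $S\mapsto\chi_s(S)$ is a diffeomorphism with Jacobian $\prod_{i\le j}\chi_s[x_i,x_j]$, where $x=\lambda(S)$.

Let $M_s=\chi_s(S_s)$. Integration by parts against the density of $M_s$ gives
$$\frac d{ds}\mathbf EP_{t-s}F(M_s)=\mathbf E\operatorname{Tr}\big(Z_s\nabla P_{t-s}F(M_s)\big).$$
Here $Z_s$ has the same eigenvectors as $S_s$, and its eigenvalues are
$$\partial_s\chi_s(x_i)+\frac{x_i}2\Big(\frac1{1+s}+\theta_s\Big)\Big(\chi_s'-\frac1{\chi_s'}\Big)(x_i)-\frac{1}{n\chi_s'(x_i)}\,\partial_{x_i}\sum_{k\le j}\log\chi_s[x_k,x_j].$$

By (2.6), the last sum can be replaced by its semicircle integral, at a cost $\prec t/n$ in this expression. The terms without $\theta_s$ then add up to $(\partial_s\psi_s-\mathcal H[\psi_s])(x_i/\sqrt{1+s})$. By (3.4) and (3.7), $\mathbf E\|Z_s\|_{HS}\le n^\epsilon t(ns)^{-1/2}$ for every $\epsilon>0$. Using (2.7) with $k=1$, we obtain
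$$|\mathbf EP_tF(M_0)-\mathbf EF(M_t)|\le n^\epsilon t\int_0^t\frac{ds}{\sqrt{s(t-s)}}\le\sqrt t. \tag{3.8}$$

Finally, $S_t=\sigma\hat W'$, where $\hat W'$ is a copy of $\hat W$ independent of $\sigma$ and $|V|$, and $\sigma-\sqrt{1+t}\prec1/n$. The cutoff is inactive w.o.p. Hence (3.6) and (3.8) prove Theorem 2.1 with
$$\psi(x)=(1+t)^{-1/2}\,\psi_t\big(\sigma x/\sqrt{1+t}\big).$$
On the negligible event where $\sigma$ is atypical, we set $\psi(x)=x$. ∎

## 4 The Gaussian component of a dilute matrix

In this section we prove Theorem 2.2. Let $B(r,x)=\sum_eb_eE_e$, where the $b_e$ are independent compound Poisson variables with intensity $r/n$ and jumps $N(0,x^2)$.

Call a deterministic matrix *$\epsilon$-regular*, where $\epsilon>0$, if all entries of its resolvent are bounded by 3 on the line $\operatorname{Im}z=n^{\epsilon-1}$. By the resolvent identity, changing one entry by $o(1)$ changes such a bound by $o(1)$.

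**Lemma 4.1.** *For each small $\kappa>0$ there are $K$ and $\epsilon>0$ such that the following holds. Let $V$ be $\epsilon$-regular, and let $B$ be either*

(i) *$\sqrt s\,W$ with $0<s\le1$, or*

(ii) *$B(r,x)$ with $n^\kappa\le r\le n$ and $s:=rx^2=n^{-1-\kappa}$.*

*Then, for every test function $F$ and every $e$, the function $u\mapsto\mathbf EF(V+B+uE_e)$ is within $n^{-3}$ of a polynomial of degree at most $K$ on the interval $|u|\le n^{-\kappa/4}\sqrt s$.*

This lemma is proved in Section 5.3.

### 4.1 Splitting off the layers

Take a large integer $J$ and put $\kappa=[(2+\vartheta)(J+1)]^{-1}$. For $0\le j\le J$, let
$$\sigma_j=n^{-(J+1-j)\kappa},\qquad x_j=\sigma_j/\sqrt p,\qquad r_j=n^{-\kappa}p\,\sigma_j^\vartheta,\qquad s_j=r_jx_j^2.$$
Since $\alpha>\vartheta/(2+\vartheta)$, for large $J$ we have
$$r_j\ge n^{3\kappa},\qquad s_0=n^{-1-\kappa},\qquad x_j^2\le n^{-\kappa}s_{j-1},\qquad s_J=n^{-(3+\vartheta)\kappa}. \tag{4.1}$$

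Let $\pi$ be the law of $a_ed_e/\sqrt p$, and let $\Lambda=\sum_j(r_j/n)N(0,x_j^2)$. The mass $|\Lambda|$ is $O(n^{-\kappa})$. We claim that
$$\pi*\Lambda\le\pi+\mathfrak e, \tag{4.2}$$
where $\mathfrak e\ge0$ has mass $O(n^{-D})$ for every $D$.

To prove this, rescale by $\sqrt p$. Discard the jumps of size greater than $\sigma_j\log n$, and the region $|x|>n^{\kappa'}$ with $\kappa'>0$ small. The discarded mass is negligible. In the remaining region (2.3) applies to all remaining jumps.

Let $\mathfrak n_\sigma$ be the $N(0,\sigma^2)$ density. Scaling shows that
$$\sigma^\vartheta\mathfrak n_\sigma(x)\le C|x|^{\vartheta-1},\qquad (|\cdot|^{\vartheta-1}*\mathfrak n_\sigma)(x)\le C|x|^{\vartheta-1}.$$
The first bound controls the convolution of $\Lambda$ with the atom of $\pi$. The second controls the convolution with its density. Both contributions are at most $Cn^{-\kappa}\pi$, which proves (4.2).

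Consider the signed measure
$$\pi'=e^{|\Lambda|}\sum_{k\ge0}\frac{(-1)^k}{k!}\,\pi*\Lambda^{*k}=e^{|\Lambda|}\sum_{k\ge0}\frac{\Lambda^{*2k}}{(2k)!}*\Big(\pi-\frac{\pi*\Lambda}{2k+1}\Big).$$
Its convolution with the compound Poisson law of Lévy measure $\Lambda$ is $\pi$. By (4.2), its negative part has negligible mass. Its normalized positive part is symmetric. It satisfies the moment bounds in (2.2), because it is dominated by $C\sum_k\pi*\Lambda^{*k}/k!$.

Let $V_0$ have independent coordinates with this law. Up to $O(n^{-D})$ in total variation,
$$H_{n,p}\overset d=V_0+B_0+\dots+B_J,\qquad B_j=B(r_j,x_j), \tag{4.3}$$
with independent summands.

### 4.2 Replacing the layers

Take the Gauss quadrature with $2K+1$ nodes $y_i$ for the probability measure $y^2\mathfrak n_1(y)dy$. It is symmetric, its weights $\omega_i$ are positive, and one node is $y_0=0$. Let $B_j'$ have independent compound Poisson coordinates with Lévy measure
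$$(r_j/n)\sum_{i\ne0}\omega_iy_i^{-2}\delta_{x_jy_i}.$$
The coordinates of $B_j'+\sqrt{\omega_0s_j}\,W_j$, where $W_j$ is a new GOE matrix, have $k$-th cumulant $(r_j/n)x_j^k\sum_i\omega_iy_i^{k-2}$ for $k\ge2$. So their first $K$ moments agree with those of the coordinates of $B_j$.

For $j=1,\dots,J$ in turn, replace $B_j$ by $B_j'+\sqrt{\omega_0s_j}\,W_j$, one coordinate at a time. At each replacement apply Lemma 4.1, with $B=B_0$ if $j=1$ and $B=\sqrt{\omega_0s_{j-1}}\,W_{j-1}$ if $j\ge2$.

The matrix $V$ of that lemma is the sum of everything except $B$ and the variable being replaced. Up to that one variable and a factor $1+o(1)$, it belongs to $\mathcal V_\beta$ with $\beta=\min(\alpha/2,1/10)$. By (2.4) and (2.5), it is $\epsilon$-regular w.o.p.

The old and the new variable are both $\prec x_j\le n^{-\kappa/2}\sqrt{s_{j-1}}$. The approximating polynomial has the same expectation at both. It is bounded by 2 on the interval of Lemma 4.1, so the tails contribute negligibly. Each replacement therefore changes $\mathbf EF$ by $O(n^{-3})$, and the total error is $O(1/n)$.

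The final matrix is a deterministic multiple $1+O(n^{-D})$ of $(V+\sqrt t\,W)/\sqrt{1+t}$. Here $V\in\mathcal V_\beta$ has identically distributed coordinates, and $t\asymp n^{-(3+\vartheta)\kappa}$. For large $J$, Theorem 2.1 applies. This proves Theorem 2.2. ∎

## 5 Proofs of the auxiliary statements

### 5.1 The equation for the trace of the resolvent

Let $z\in\mathcal D$ and $g=n^{-1}\operatorname{Tr}G$. We write $O_1(A)$ for a term whose $L^1$ norm is $\lesssim A$. All estimates hold on a slightly larger domain, so they may be differentiated in $z$. All variables below have polynomially bounded moments, so events of negligible probability can be ignored.

Put $S_{ab}=V_{ab}^2\mathbf 1_{a\ne b}$. By (2.2), truncation, and the scalar and matrix Bernstein inequalities [23],
$$\max_{a,b}|V_{ab}|+\max_a\Big|\sum_bS_{ab}-1\Big|+\|S-n^{-1}\mathbf 1\mathbf 1^T\|\prec1/q. \tag{5.1}$$

**Step 1: one entry.** For $e=\{a,b\}$, let $G^e$ be the resolvent with $h_e$ set to zero. Put
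$$y_e=V_{ab}G^e_{ab},\qquad u_e=S_{ab}G^e_{aa}G^e_{bb},\qquad c_e=2-\delta_{ab}.$$
The ratio of the characteristic polynomials with and without $h_e$ is $\Delta_e=(1+y_e)^{c_e}-u_e$. For $a\ne b$, inversion of a $2\times2$ block gives
$$G_{aa}=G^e_{aa}/\Delta_e,\qquad V_{ab}G_{ab}=(y_e+y_e^2-u_e)/\Delta_e. \tag{5.2}$$
For $a=b$, we have $V_{aa}G_{aa}=y_e/(1+y_e)$.

Let $\tau(u)=u+O(u^2)$ solve $\tau+\tau^2=u$. In both cases,
$$\varepsilon_e:=V_{ab}G_{ab}+\tau(S_{ab}G_{aa}G_{bb})=\mathcal E(y_e,u_e),$$
where $\mathcal E$ is a fixed function, analytic near the origin. Formula (5.2) shows that $\mathcal E(0,u)=0$ and $\mathcal E(y,0)=y/(1+y)$. From now on we replace $\tau$ by a Taylor polynomial, at a cost $O(n^{-10})$.

Let $\mathsf D_e$ denote the odd part under $h_e\mapsto-h_e$, and put $\zeta_e=\mathsf D_e\varepsilon_e$. This sign change reverses $y_e$ and fixes $u_e$. Hence
$$\zeta_e=y_e\,\Theta(y_e^2,u_e),\qquad \varepsilon_e-\zeta_e=-y_e^2\,\tilde\Theta(y_e^2,u_e), \tag{5.3}$$
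where $\Theta$ and $\tilde\Theta$ are analytic and equal to one at the origin.

**Step 2: averaging.** The $\mathsf D_e$ are commuting orthogonal projections in $L^2$. If $\mathsf D_eZ_e=Z_e$ for all $e$, then $\mathbf EZ_e\bar Z_{e'}=\mathbf E(\mathsf D_{e'}Z_e)(\mathsf D_e\bar Z_{e'})$. Therefore
$$\mathbf E\Big|\sum_eZ_e\Big|^2\le\sum_{e,e'}\mathbf E|\mathsf D_{e'}Z_e|^2. \tag{5.4}$$
The same holds when $\mathsf D_e$ denotes centring with respect to $h_e$.

Let $\tilde G$ be the resolvent with $h_e$ and $h_{e'}$ set to zero. For $e'\ne e=\{a,b\}$, comparison with $h_{e'}=0$ gives
$$\mathsf D_{e'}\zeta_e\lesssim|h_eh_{e'}|\sum_{c,d\in e'}\Big(|\tilde G_{ac}\tilde G_{db}|+|\tilde G_{ab}|\big(|\tilde G_{ac}\tilde G_{da}|+|\tilde G_{bc}\tilde G_{db}|\big)\Big).$$

Put $\Gamma_{ab}=|G_{ab}|+n^{-1/2}$, so that $\sum_b\Gamma_{ab}^2\lesssim1$. The event $\{|h_e|,|h_{e'}|\le2n^{-1/2}\}$ has probability at least $1/2$ and is independent of $\tilde G$. On this event $\tilde G_{ij}\lesssim\Gamma_{ij}$. So, after integrating out $h_e^2h_{e'}^2$, which gives $n^{-2}$, we may replace $|\tilde G|$ by $\Gamma$ under the expectation. The remaining sums over $e$ and $e'$ are $\lesssim n^2$. In this way we get
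$$\sum_e\mathbf E|y_e|^2\lesssim1,\qquad\sum_{e,e'}\mathbf E|\mathsf D_{e'}\zeta_e|^2\lesssim1. \tag{5.5}$$

For vectors, write $\langle\mathbf v\rangle=n^{-1}\sum_av_a$ and $\|\mathbf v\|^2=\langle|\mathbf v|^2\rangle$; products are taken coordinatewise. Let $\boldsymbol\varepsilon_a=\sum_b\varepsilon_{\{a,b\}}$. By (5.3)–(5.5),
$$\mathbf E\|\boldsymbol\varepsilon\|^2\lesssim1/n,\qquad\langle\mathbf b\,\boldsymbol\varepsilon\rangle=O_1(1/n) \tag{5.6}$$
for every $|V|$-measurable vector $\mathbf b$ with $\|\mathbf b\|_\infty\lesssim1$. Since $|g|\le2$ w.o.p., this extends to polynomials in $g$ of bounded degree with such coefficients. We call these vectors *weights*.

We also need a law of large numbers. With $\tilde w=w(\tilde z)$,
$$\sum_{a\ne b}y_{ab}(z)y_{ab}(\tilde z)=\sum_{k\ge3}(w\tilde w)^k+O_1(1/q),\qquad\sum_ay_{aa}(z)y_{aa}(\tilde z)=2w\tilde w+O_1(1/q). \tag{5.7}$$
The second relation follows from (2.4). For the first, apply (5.4) with centring to $Z_e=(h_e^2-1/n)G^e_{ab}(z)G^e_{ab}(\tilde z)$. The sums above gain a factor $q^{-2}$, so $h_e^2$ may be replaced by $1/n$.

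By (2.4) and (5.2), the matrix $(G^e_{ab}\mathbf 1_{a\ne b})$ differs from $G-w+w^2V$ by $\prec\sqrt n/q$ in Hilbert–Schmidt norm. The first relation now follows from (2.4), orthonormality, and the expansion
$$(x-z)^{-1}-w+w^2x=w\sum_{k\ge2}(-w)^kU_k(x/2).$$

**Step 3: elimination of the diagonal entries.** Put $\mathbf g=(G_{aa})_a$ and
$$\mathcal T_a(\mathbf v)=\sum_b\tau(S_{ab}v_av_b),\qquad\mathcal F(\mathbf v)=\langle\mathbf v\rangle\mathcal T(\mathbf v)-\mathbf v\langle\mathcal T(\mathbf v)\rangle.$$
The identity $1+zG_{aa}=(VG)_{aa}$ reads $\mathbf 1+z\mathbf g=-\mathcal T(\mathbf g)+\boldsymbol\varepsilon$. Eliminating $z$ between this equation and its average gives
$$\mathbf g=g\mathbf 1+\mathcal F(\mathbf g)+\mathbf g\langle\boldsymbol\varepsilon\rangle-g\boldsymbol\varepsilon. \tag{5.8}$$

Suppose that $|\omega|\le2$ and $\|\mathbf v-\omega\mathbf 1\|_\infty\prec1/q$. By (5.1), $\|\mathcal F(\mathbf v)\|_\infty\prec1/q$. Also, $D\mathcal T(\mathbf v)\mathbf d=\omega\mathbf d+\omega\langle\mathbf d\rangle\mathbf 1$ up to an operator of norm $\prec1/q$. It follows that
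$$\|D\mathcal F(\mathbf v)\mathbf d\|\le q^{-1/2}\|\mathbf d\|\quad\text{whenever }\langle\mathbf d\rangle=0. \tag{5.9}$$
The row sums of $S$ are bounded. Hence $D\mathcal F(\mathbf v)^T$ is bounded on $\ell^\infty$, and $\langle|D^2\mathcal F(\mathbf v)[\mathbf d,\mathbf d]|\rangle\le C\|\mathbf d\|^2$.

Define $\mathbf m_0(\omega)=\omega\mathbf 1$ and $\mathbf m_{k+1}=\omega\mathbf 1+\mathcal F(\mathbf m_k)$. These are odd polynomials in $\omega$, determined by $|V|$, and $\|\mathbf m_k-\omega\mathbf 1\|_\infty\prec1/q$. The vectors $\mathbf d_k=\mathbf g-\mathbf m_k(g)$ have mean zero. Put $k_0=\lceil6/\beta\rceil$. By (5.6), (5.8) and (5.9),
$$\|\mathbf d_k\|^2=O_1(1/n)\qquad(k_0\le k\le2k_0).$$

For a weight $\mathbf b$ and $k_0\le k<2k_0$, Taylor expansion of (5.8) gives
$$\langle\mathbf b\,\mathbf d_{k+1}\rangle=\langle\mathbf b'\mathbf d_k\rangle+O_1(1/n),$$
where $\mathbf b'$ is $D\mathcal F(\mathbf m_k(g))^T\mathbf b$ minus its mean. This vector is again a weight, and $\|\mathbf b'\|\le q^{-1/2}\|\mathbf b\|$. After $k_0$ such steps we find that $\langle\mathbf b\,\mathbf d\rangle=O_1(1/n)$ for $\mathbf d=\mathbf d_{2k_0}$ and every weight $\mathbf b$.

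Now expand $\langle\mathcal T(\mathbf g)\rangle$ around $\mathbf m_{2k_0}(g)$. The linear term is $\langle(2g\mathbf 1+q^{-1}\mathbf b)\mathbf d\rangle$ for some weight $\mathbf b$. The remainder is $n^{-1}\mathbf d^TS\mathbf d$, up to a term $\lesssim q^{-2}\|\mathbf d\|^2$. Since $\langle\mathbf d\rangle=0$, all these terms are $O_1(1/(nq))$.

Define
$$R(\omega)=\langle\mathcal T(\mathbf m_{2k_0}(\omega))\rangle-\omega^2+(2\omega^2-\omega^4)/n.$$
This polynomial is admissible w.o.p., and we put $R=0$ otherwise. Let $\Xi=\sum_ec_e\zeta_e$, which is $O_1(1)$. By (5.3) and (5.7),
$$n\langle\boldsymbol\varepsilon\rangle=\Xi-2w^2-w^6/(1-w^2)+O_1(1/q).$$
We conclude that
$$n\big(1+zg+g^2+R(g)\big)=\Xi(z)-\frac{w^4}{1-w^2}+O_1(1/q). \tag{5.10}$$

### 5.2 Proof of Lemma 3.3

Put $\phi_k=(w'/w)(-w)^k$. This is the Stieltjes transform of the measure $T_k(x/2)\,dx/(\pi\sqrt{4-x^2})$, and the integral of $f_j$ against that measure is $\delta_{jk}$.

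Subtract $n$ times (3.3) from (5.10), and use $1/(z+2w)=-w'/w\lesssim1$. This gives
$$n(g-w_{\psi_0})=-\frac{w'}w\,\Xi+\sum_{k\ge4,\ k\text{ even}}\phi_k+O_1(1/q). \tag{5.11}$$
The Helffer–Sjöstrand formula, with an almost analytic extension of high order, gives
$$f_j(x)=\int_{\mathcal D}\frac{\nu_j(dz)}{x-z}+O(n^{-5}),\qquad|\nu_j|(\mathcal D)\lesssim1,$$
uniformly for real $x$. So $Y_j=Y_j(V)$ is the integral of (5.11) against $\nu_j$, up to a negligible error.

Let $\Psi$ be smooth, possibly depending on $|V|$. A sign change affects neither this dependence nor $\psi_0$. We have $\mathbf E\zeta_e\Psi(Y)=\mathbf E\zeta_e\mathsf D_e\Psi(Y)$ and
$$\mathsf D_e\operatorname{Tr}G=-\partial_z\mathsf D_e\log\Delta_e=-c_e\partial_zy_e$$
up to a term $\lesssim q^{-2}(|y_e|+|\partial_zy_e|)$.

Expand $\mathsf D_e\Psi(Y)$ to first order. Since $\mathsf D_eY\lesssim1/q$, the remainders contribute $O_1(1/q)\|\Psi\|_{C^2}$ by (5.5). The first-order terms involve, by (5.7), the kernel
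$$\frac{w'}w\,\partial_{\tilde z}\sum_ec_e^2y_e(z)y_e(\tilde z)=\sum_{k\ne2}2k\,\phi_k(z)\phi_k(\tilde z)+O_1(1/q).$$
Integrating against the measures $\nu_j$, we obtain
$$\mathbf E(Y_j-\mathbf E\mathcal X_j)\Psi(Y)-\operatorname{Var}(\mathcal X_j)\,\mathbf E\partial_j\Psi(Y)\lesssim q^{-1}\|\Psi\|_{C^2}. \tag{5.12}$$

We finish by Stein's method. Let $\Psi_s$ be the Ornstein–Uhlenbeck evolution of $\Psi$ whose invariant law is that of $\mathcal X$. Then $\|\partial_j\Psi_s\|_{C^2}\le e^{-s}\|\Psi\|_{C^3}$. Apply (5.12) to $\partial_j\Psi_s$, sum over $j$, and integrate over $s\ge0$. This gives
$$\mathbf E\Psi(Y)-\mathbf E\Psi(\mathcal X)\lesssim q^{-1}\|\Psi\|_{C^3}.$$
Mollifying a Lipschitz function on the scale $q^{-1/3}$ proves the lemma for $M=V$.

For a GOE matrix, Gaussian integration by parts gives the exact relations
$$n(1+zg+g^2)=\Xi_W-n^{-1}\operatorname{Tr}G^2,\qquad\mathbf E\,\Xi_W\Psi=\tfrac2n\,\mathbf E\operatorname{Tr}(G\,\nabla_W\Psi),$$
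the first of which defines $\Xi_W$. Here $n^{-1}\operatorname{Tr}G(z)G(\tilde z)=\sum_{k\ge1}(w\tilde w)^k+O_1(1/q)$. So the same argument applies to $\operatorname{Tr}f_j(W)-n\int f_j\,d\rho$. The limit is $\mathcal X$, except that the second coordinate is now $N(1,4)$.

The passage from $W$ to $\hat W$ is a dilation by $1+\epsilon$ with $\epsilon\prec1/n$. It makes the second coordinate zero. It changes the others by $\lesssim1/n$, because $\int xf_j'\,d\rho=0$ for $j\ne2$. Finally, $\operatorname{Lip}_{[-3,3]}(f_j\circ\psi_0-f_j)\lesssim1/q$. By (2.6), the lemma holds for $M=\psi_0(\hat W)$. ∎

### 5.3 Proof of Lemma 4.1

Fix $K>20/\kappa$. In this subsection, $A\lesssim B$ means $|A|\le n^{C\epsilon}B$ with $C=C(K)$, and $\epsilon$ is chosen last. By Taylor's formula, it suffices to bound the $K$-th derivative by $\lesssim s^{-K/2}$, after a negligible change of the function.

Regularity has two standard consequences, both for $V$ and for $V+uE_e$. The eigenvectors have coordinates $\lesssim n^{-1/2}$. Every interval of length $1/n$ contains at most $Cn^\epsilon$ eigenvalues.

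**Case (i).** Let $\mathbf u_i$ be the eigenvectors of $V+uE_e$, and let $O=\sum_i\pm\mathbf u_i\mathbf u_i^T$ with independent fair signs. Conjugation by $O$ fixes $V+uE_e$. At this point, therefore,
$$D^KP_sF\,[E_e^{\otimes K}]=D^KP_sF\,\big[\mathbf E(OE_eO)^{\otimes K}\big].$$
The squared norm of the averaged tensor is $\mathbf E(\operatorname{Tr}E_eOE_eO)^K$. By Khintchine's inequality, the entries of $O$ are $\lesssim n^{-1/2}$ in $L^{2K}$. So this squared norm is $\lesssim n^{-K}$, and (2.7) gives the required bound.

**Case (ii).** We construct a motion of the Gaussian weights of $B$ that has the same effect on the spectrum as a change of $u$.

*Spectral projections.* Work in an eigenbasis of $V$, with ordered eigenvalues $v_i$. Let $|Z|_\infty$ be the largest modulus of an entry of $Z$ in this basis. Then $|E_f|_\infty\lesssim1/n$ for every pair $f$.

Cut the spectrum at each gap of length at least $n^{-1-2\epsilon}$. The resulting clusters contain at most $Cn^\epsilon$ eigenvalues each. Surround each cluster $I$ by a contour of length $O(1/n)$, at distance at least $n^{-1-2\epsilon}/3$ from the spectrum. For $z$ on this contour and $j\in I$,
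$$|v_i-z|^{-1}\lesssim\frac n{1+|i-j|},\qquad\sum_i|v_i-z|^{-1}\lesssim n.$$

Let $Z$ be complex symmetric with $|Z|_\infty<\eta:=n^{-1-\kappa/4}$. The Neumann series converges on the contours, and $(V+Z-z)^{-1}=G-G\tilde ZG$ with $|\tilde Z|_\infty\le2\eta$. Thus the Riesz projections $\mathsf P_I(Z)$ are analytic. The matrix $O=\sum_I\mathsf P_I(Z)\mathsf P_I(0)$ satisfies
$$O_{ij}-\delta_{ij}\lesssim n^{-\kappa/4}/(1+|i-j|). \tag{5.13}$$

Let $\Pi$ be the projection onto the space $\mathcal B$ of symmetric matrices that are block diagonal with respect to the clusters. Put $\mathcal A(Z)N=\Pi(O^TNO)$.

Suppose that $Z$ is real. Since $O$ is invertible, its columns indexed by $I$ span the range of $\mathsf P_I(Z)$. So $\mathcal A(Z)N=0$ implies $\mathsf P_I(Z)N\mathsf P_I(Z)=0$ for all $I$. The gradient $\nabla F(V+Z)$ commutes with $V+Z$. Hence
$$\mathcal A(Z)N=0\ \Longrightarrow\ \operatorname{Tr}\big(N\nabla F(V+Z)\big)=0. \tag{5.14}$$

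Define $\|N\|_*=\max_l(\sum_i|N_{i,i+l}|^2)^{1/2}$. Write $O$ as a sum of shifts multiplied by diagonal matrices. Shifts do not increase $\|\cdot\|_*$, and $\|\Pi N\|_{HS}\lesssim\|N\|_*$. So (5.13) gives
$$\|\mathcal A(Z)N-\Pi N\|_{HS}\lesssim n^{-\kappa/4}\|N\|_*,\qquad\|\mathcal A(Z)E_e\|_{HS}\lesssim n^{-1/2}. \tag{5.15}$$

*The sparse directions.* Write $B=x\sum_{k\le m}\xi_kE_{f_k}$. Here $m\asymp nr$ w.o.p., the pairs $f_k$ are independent and uniform, and the $\xi_k$ are standard Gaussian. Given $m$, the operator
$$\Sigma N=\frac{n(n+1)}{4m}\sum_k\operatorname{Tr}(E_{f_k}N)\,E_{f_k}$$
has the identity as its mean.

Compress $\Sigma$ to the matrices supported on the blocks and on the diagonals $|i-j|=l$. Each summand is then positive, with norm $\lesssim1/r$. By the matrix Chernoff inequality [23], w.o.p. all these compressions lie between $1/2$ and $2$. Fix such a choice of the $f_k$.

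Then $\Pi\Sigma\ge1/2$ on $\mathcal B$, and $\|\Sigma N\|_*\le2\|N\|_{HS}$ for $N\in\mathcal B$. By (5.15), $\mathcal A(Z)\Sigma$ has an inverse on $\mathcal B$ of norm at most 4. Put
$$N(Z)=(\mathcal A(Z)\Sigma)^{-1}\mathcal A(Z)E_e,\qquad y_k(Z)=\frac{n(n+1)}{4mx}\operatorname{Tr}\big(E_{f_k}N(Z)\big).$$
The vector $y\in\mathbb C^m$ is analytic in $Z$, and
$$|y|^2=\frac{n(n+1)}{4mx^2}\operatorname{Tr}(\bar N\,\Sigma N)\lesssim\frac1s.$$
Now let $Z=B+uE_e$. We have $x\sum_ky_kE_{f_k}=\Sigma N$ and $\mathcal A(Z)(E_e-\Sigma N)=0$. By (5.14),
$$\partial_uF(V+Z)=y\cdot\nabla_\xi F(V+Z)\qquad\text{when }|Z|_\infty<\eta. \tag{5.16}$$

*Integration by parts.* Apply Cauchy's estimate on $|Z|_\infty\le3\eta/4$. Each derivative of $y$ in a variable $\xi_k$ costs a factor $\lesssim xn^{\kappa/4}$. Each derivative in $u$ costs a factor $\lesssim n^{\kappa/4}\le s^{-1/2}$. Since $mx^2n^{\kappa/2}=O(n^{-\kappa/2})$, summing the squares gives
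$$\|D_\xi^j\partial_u^ly\|_{HS}\lesssim s^{-(l+1)/2}\qquad(j,l\le K). \tag{5.17}$$

The entries of $B$ in our basis are Gaussian, with variance $\lesssim s/n=n^{-2-\kappa}$. So $|Z|_\infty\le\eta/4$ w.o.p. Let $A_0$ be a smooth cutoff that equals one on this set and is supported in $|Z|_\infty\le\eta/2$. Multiply $y$ by a second cutoff, equal to one on the support of $A_0$ and supported in $|Z|_\infty\le3\eta/4$. The derivatives of both cutoffs are polynomially bounded and are supported on a negligible event.

Let $\boldsymbol\delta(y)=\xi\cdot y-\operatorname{div}y$. Relation (5.16) gives
$$\partial_u^K\,\mathbf E[FA_0]=\mathbf E[FA_K],\qquad A_{l+1}=\partial_uA_l+\boldsymbol\delta(A_ly).$$
Meyer's inequality [20, Section 1.5] states that $\boldsymbol\delta$ is bounded from the Gaussian Sobolev space $\mathbb D^{j+1,a}$ to $\mathbb D^{j,a}$ for $1<a<\infty$, with a norm independent of the dimension. Together with Hölder's inequality and (5.17), it shows by induction that $\mathbf E|A_K|\lesssim s^{-K/2}$. Averaging the resulting Taylor polynomials over the choice of the $f_k$ completes the proof. ∎

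## 6 The local scale and the universality conjecture

Assume the hypotheses of Theorem 2.2. A maximal coupling gives (1.3), with $\mu=\lambda(\hat W)$.

**Corollary 6.1.** *There are $c>0$ and a coupling of $H_{n,p}$, $W$ and $\psi$ such that the following hold with probability at least $1-n^{-c}$. First,*
$$\max_{i\ne j}\left|\frac{\lambda_i(H_{n,p})-\lambda_j(H_{n,p})}{\lambda_i(W)-\lambda_j(W)}-1\right|\le n^{-c}. \tag{6.1}$$
*Second, for all non-real $z$ with $|z|\le3$,*
$$\Big|\psi'(z)\big[\operatorname{Tr}(H_{n,p}-\psi(z))^{-1}-nw_\psi(\psi(z))\big]-\big[\operatorname{Tr}(\hat W-z)^{-1}-nw(z)\big]\Big|\le n^{-c}. \tag{6.2}$$

*Proof.* The first bound follows from $\psi'=1+O(n^{-c})$ on $[-3,3]$ and $\operatorname{Tr}W^2-n\prec1$. For the second, use the identity
$$\frac{\psi'(z)}{\psi(x)-\psi(z)}=\frac1{x-z}-\partial_z\log\psi[x,z].$$
The last term has Lipschitz constant $O(n^{-c})$ in $x$, uniformly in $z$. Apply (2.6) and decrease $c$. ∎

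Relation (6.1) compares all level spacings simultaneously, in the bulk and at the edges, however small they are. For example, $n^{3/2}$ times the smallest gap of $H_{n,p}$ has the limit law found for the GOE in [10].

Relation (6.2) places no lower bound on $|\operatorname{Im}z|$. After a change of variable, the fluctuations of the resolvent trace are those of the normalized GOE all the way down to the real axis. This justifies, in distribution, the passage to the local scale that is formal in [1]. It is not an assertion about the covariance (1.2) itself, since the exceptional event may have probability as large as $n^{-c}$.

Two questions remain. We have not determined the least possible degree of $\psi$. Also, the condition $\alpha>\vartheta/(2+\vartheta)$ enters only through (4.1), where the lowest layer must have growing degree and total variance below $1/n$. For Gaussian weights with $\alpha\le1/3$, we therefore obtain the result only with the small added component of Theorem 2.1.
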